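# The Pareto frontier of moral-hazard-free reinsurance for large independent portfolios under a common Value-at-Risk level

Claude

*Autonomous unpublished manuscript*

**Abstract** Pareto-optimal reinsurance is usually sought among 1-Lipschitz functions of the aggregate loss, a restriction justified by moral hazard. Moral hazard, however, requires only that neither party gains when an individual claim increases. This article determines the Pareto frontier over this larger class when both parties use Value-at-Risk at the same level $\alpha>5/8$ and the portfolio consists of many independent claims satisfying Lindeberg's condition. If the aggregate loss has mean $\mu$ and standard deviation $\sigma$, the least total risk is $\mu+c_\alpha\sigma+o(\sigma)$, where
$$\bar\Phi(c_\alpha)+\bar\Phi(c_\alpha/\sqrt2)^2=2(1-\alpha)$$
and $\bar\Phi$ is the standard normal survival function. No aggregate policy approaches this value. It is asymptotically attained by paying the lesser of two stop-loss indemnities, one on the whole portfolio and one on half of it. For identically distributed claims, every asymptotically optimal policy must single out such a half. We also treat individual risk constraints and obtain a high-confidence expansion for unequal levels.

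**Keywords** Value-at-Risk · Pareto frontier · Moral hazard · Gaussian isoperimetry · Invariance principle · Risk sharing

## 1 Introduction

Whether a compromise between conflicting interests is efficient depends on the alternatives with which it is compared. In reinsurance, the customary alternatives are the non-decreasing, 1-Lipschitz functions of the aggregate loss $S$. Within this class, the conflict between an insurer and a reinsurer who use Value-at-Risk (VaR) at levels $\alpha$ and $\beta$ has been resolved by Cai et al. (2016), Jiang et al. (2017) and Lo and Tang (2019). Lo and Tang show that the Pareto frontier is a segment of the line $x+y=\mathrm{VaR}_{\alpha\wedge\beta}(S)$, and read off from it which individual risk limits can be met. When regulation imposes a common level, no policy in the class can benefit both parties (see also Assa (2015)).

The customary class combines two requirements: neither party should profit from a larger claim, and the indemnity should depend on the claims only through their sum. Only the first concerns moral hazard. The second is harmless for risk-averse parties by the mutuality principle of Borch (1962), but VaR is not a risk-averse criterion. If both requirements are dropped, the total risk falls to $\mathrm{VaR}_{\alpha+\beta-1}(S)$ (Embrechts et al. (2018); see also Weber (2018)). This leaves open where the frontier lies when moral hazard is the only restriction on how the indemnity depends on the claims.

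Earlier work relaxes the customary model in other directions. Ghossoub et al. (2026) study the frontier over all non-negative allocations, and Blier-Wong and Lauzier (2026) show that VaR ceilings can force non-comonotonic optima. Albrecher and Cani (2019) and Asimit et al. (2021) admit randomization or external triggers, while Acciaio et al. (2023) treat general multivariate treaties by optimal transport. Bäuerle and Glauner (2018) and Boonen et al. (2025) keep the 1-Lipschitz condition for several risks, but reinsure each risk separately.

This article answers the question for large portfolios of independent claims that satisfy Lindeberg's condition, when $\alpha=\beta>5/8$. After standardization, the answer does not depend on the claim distributions (Theorem 3.1). At the 99.5% level, the least total risk is $2.41$ standard deviations above the mean, against $2.58$ for aggregate policies and $2.33$ for unrestricted allocations. An explicit policy that divides the portfolio in two attains this value in the limit, and no moral-hazard-free function of the claims does better. For identically distributed claims the division is also necessary (Theorem 3.2). In that case every treaty that is symmetric in the claims, including quota-share, stop-loss, excess-of-loss and largest-claims reinsurance, stays away from the frontier.

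The main difficulty is the lower bound, which concerns a non-convex problem over functions of arbitrarily many variables. We prove a sharp Gaussian inequality by combining isoperimetry with the geometric-mean form of the Prékopa–Leindler inequality, a device used by Ball (1986) for the Santaló inequality. We then transfer it to general claims. The transfer adapts the invariance method of Mossel et al. (2010) and Isaksson and Mossel (2012) so that it preserves a Lipschitz bound with its exact constant. A related isoperimetric result for product spaces, at distances beyond the central limit scale, is due to Alon et al. (1998).

Section 2 sets up the model. Section 3 proves the main theorems and gives an expansion for unequal levels. Section 4 adds a premium principle and individual risk constraints, and Section 5 concludes.

## 2 VaR-based reinsurance model with individual claims

### 2.1 Value-at-Risk and notation

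Let $\mathrm{VaR}_\alpha(Y)=\inf\{y:\mathbb P(Y\le y)\ge\alpha\}$. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and survival function. The standard Gaussian measure in any dimension is $\gamma$, and $\xi,\eta$ are independent standard normal variables. The truncation of $z$ to $[-r,r]$ is denoted by $[z]_r$. Put
$$p(c)=\mathbb P(|\eta|<\xi-c)=\bar\Phi(c/\sqrt2)^2,\qquad m(c)=\int_0^\infty\varphi(c+t)\bar\Phi(t)\,dt=\frac{\bar\Phi(c)-p(c)}2 .$$
On $[0,\infty)$, the function $\bar\Phi-m=(\bar\Phi+p)/2$ decreases strictly from $3/8$ to $0$. Hence for $\alpha\in(5/8,1)$ there is a unique $c_\alpha>0$ with
$$\bar\Phi(c_\alpha)-m(c_\alpha)=1-\alpha. \tag{2.1}$$
This is the equation in the abstract.

### 2.2 Model set-up

For each $n$, the portfolio $X=(X_1,\dots,X_n)$ consists of independent claims whose laws may depend on $n$. The aggregate loss $S=\sum_kX_k$ has mean $\mu\ge0$ and variance $\sigma^2\in(0,\infty)$. Dependence on $n$ is usually suppressed. Set
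$$Z_k=(X_k-\mathbb EX_k)/\sigma,\qquad \tau_k^2=\mathbb EZ_k^2,\qquad T=\sum_kZ_k=(S-\mu)/\sigma .$$
*Lindeberg's condition* is
$$\sum_k\mathbb E\big[Z_k^21_{\{|Z_k|>\delta\}}\big]\to0\quad\text{as }n\to\infty,\text{ for every }\delta>0. \tag{L}$$
It implies $\max_k\tau_k\to0$, and it holds for claims drawn from one fixed law with finite positive variance.

The moral-hazard-free policies form the class
$$\mathcal I_n=\Big\{I:\mathbb R^n\to\mathbb R\ \Big|\ I(0)=0,\ \ I(x)\text{ and }\textstyle\sum_kx_k-I(x)\text{ are non-decreasing in each }x_k\Big\}.$$
For non-negative claims, $0\le I(X)\le S$ follows. Working on $\mathbb R^n$ accommodates normal claims and loses nothing, since a policy on $\mathbb R^n_+$ extends by taking positive parts of its arguments. We abbreviate $I(X)$ to $I$.

### 2.3 Pareto-optimal reinsurance policies

With premium $P$, the risks of the insurer and the reinsurer are
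$$x(I)=\mathrm{VaR}_\alpha(S-I)+P,\qquad y(I)=\mathrm{VaR}_\beta(I)-P .$$
Their sum $C(I)$ does not depend on $P$. Our central problem is
$$C_n=\inf_{I\in\mathcal I_n}C(I). \tag{2.2}$$
The infimum is attained, by the Arzelà–Ascoli theorem and the lower semicontinuity of VaR. If $P\in\mathbb R$ is freely negotiated, the Pareto-optimal policies are the solutions of (2.2), and the frontier is the line $x+y=C_n$.

**Lemma 2.1 (Split policies)** *Let $K\subset\{1,\dots,n\}$, $S_1=\sum_{k\in K}X_k$, $S_2=S-S_1$ and $d=d_1+d_2\ge0$. The split policy*
$$I^K=(S_2-d_2)_+\wedge(S-d)_+$$
*belongs to $\mathcal I_n$, and*
$$S-I^K=(S\wedge d)+\big((S_1-d_1)_+\wedge(S-d)_+\big).$$

*Proof* The identity is trivial when $S\le d$. Otherwise one or both of $S_1-d_1$ and $S_2-d_2$ are positive, and each case is immediate. Both displayed expressions are non-decreasing in every claim. □

**Lemma 2.2 (Lipschitz representation of a policy)** *Let $I\in\mathcal I_n$, $a\ge\mathrm{VaR}_\alpha(S-I)$, $b\ge\mathrm{VaR}_\beta(I)$ and $c=(a+b-\mu)/\sigma$. Then*
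$$W=\Big[\frac{(I-b)-(S-I-a)}{\sigma}\Big]_{(T-c)_+}$$
*is 1-Lipschitz in each $Z_k$. It equals $(T-c)_+$ on $\{S-I\le a\}$ and $-(T-c)_+$ on $\{I\le b\}$. Consequently,*
$$\begin{aligned}\mathbb P(T\ge c,\ W\ge T-c)&\ge\mathbb P(T\ge c)-(1-\alpha),\\ \mathbb P(T\ge c,\ W\le c-T)&\ge\mathbb P(T\ge c)-(1-\beta).\end{aligned}\tag{2.3}$$

*Proof* The slopes of $2I-S$ lie in $[-1,1]$, and maxima and minima preserve this property. The quantity being truncated equals both $T-c-2(S-I-a)/\sigma$ and $c-T+2(I-b)/\sigma$, which gives the remaining claims. □

## 3 Characterization of Pareto-optimal reinsurance policies

### 3.1 Lipschitz functions of Gaussian and general claims

We use three classical results, valid in every dimension.

- *Isoperimetry* (Borell (1975), Sudakov and Tsirelson (1978)). If Borel sets $A,B$ of positive measure are at distance at least $r$, then $\Phi^{-1}(\gamma(A))+\Phi^{-1}(\gamma(B))\le-r$.
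- *Bobkov's inequality* (Bobkov (1997)). With $\mathcal U=\varphi\circ\Phi^{-1}$, every smooth $[0,1]$-valued $f$ satisfies $\mathcal U(\int f\,d\gamma)\le\int(\mathcal U(f)^2+|\nabla f|^2)^{1/2}d\gamma$.
- *Hypercontractivity* (Nelson (1973)). The operator $U_\rho f(x)=\int f(\rho x+\sqrt{1-\rho^2}\,y)\,d\gamma(y)$ satisfies $\|U_\rho f\|_q\le\|f\|_2$ for $2\le q\le1+\rho^{-2}$. This extends to vector-valued $f$, because $|U_\rho f|\le U_\rho|f|$.

The first proposition bounds the Gaussian counterparts of the probabilities in (2.3).

**Proposition 3.1 (A sharp Gaussian inequality)** *Let $c\ge0$, let $w:\mathbb R\times\mathbb R^N\to\mathbb R$ be 1-Lipschitz in the Euclidean norm, and let $(\xi,Y)$ be standard Gaussian. Put*
$$m_1=\mathbb P(\xi>c,\ w(\xi,Y)\ge\xi-c),\qquad m_2=\mathbb P(\xi>c,\ w(\xi,Y)\le c-\xi).$$
*Then $m_1m_2\le m(c)^2$. If moreover $N=1$, $w$ is non-decreasing in its second argument and $m_1=m_2=m(c)$, then $w(c+t,y)=y$ whenever $|y|\le t$.*

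*Proof* For $t,s>0$, let
$$A_t=\{y:w(c+t,y)\ge t\},\qquad B_s=\{y:w(c+s,y)\le-s\}.$$
If $y\in A_t$ and $y'\in B_s$, then $(t+s)^2\le(t-s)^2+|y-y'|^2$, so $|y-y'|\ge2\sqrt{ts}$. When both sets have positive measure, isoperimetry gives
$$\Phi^{-1}(\gamma(A_t))+\Phi^{-1}(\gamma(B_s))\le-2\sqrt{ts}. \tag{3.1}$$
Since $\Phi$ is log-concave, $\gamma(A_t)\gamma(B_s)\le\bar\Phi(\sqrt{ts})^2$ in all cases. Since $c\ge0$, we also have $\varphi(c+t)\varphi(c+s)\le\varphi(c+\sqrt{ts})^2$, strictly if $t\ne s$. The functions
$$f(t)=\varphi(c+t)\gamma(A_t),\qquad g(t)=\varphi(c+t)\gamma(B_t),\qquad h(t)=\varphi(c+t)\bar\Phi(t)$$
have integrals $m_1$, $m_2$ and $m(c)$, and therefore satisfy
$$f(t)g(s)\le h(\sqrt{ts})^2,\quad\text{strictly if }t\ne s. \tag{3.2}$$

We now follow the transport proof of the Prékopa–Leindler inequality (see Gardner (2002)). Assume $m_1m_2>0$, and let $t(u)$ and $s(u)$ be the quantile functions of the densities $f/m_1$ and $g/m_2$. Then $f(t)t'=m_1$ and $g(s)s'=m_2$ almost everywhere on $(0,1)$. The increasing function $r=\sqrt{ts}$ satisfies $r'\ge\sqrt{t's'}$, so
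$$m(c)\ge\int_0^1h(r)r'\,du\ge\int_0^1\sqrt{f(t)t'\,g(s)s'}\,du=\sqrt{m_1m_2}.$$

If $m_1=m_2=m(c)$, then (3.2) is an equality at $(t(u),s(u))$ for almost every $u$. Thus $t(u)=s(u)$, whence $f=g$ almost everywhere and $f=h$ almost everywhere on $\{f>0\}$. As $\int f=\int h$, we obtain $f=g=h$ almost everywhere. Under the additional hypotheses, this means that $A_t=[t,\infty)$ and $B_t=(-\infty,-t]$ for almost every $t$. The Lipschitz bound then forces $w(c+t,y)=y$ on $[-t,t]$, and continuity extends this to all $t$. □

The second proposition shows that, in the limit, general claims offer no more freedom than two Gaussian variables. Properties (i)–(iv) are needed only for Theorem 3.2.

**Proposition 3.2 (Gaussian limits of Lipschitz functions)** *Assume (L). Let $W=W_n(Z_1,\dots,Z_n)$ be 1-Lipschitz in each coordinate, with $\mathbb EW$ bounded. Every subsequence has a further subsequence along which*
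$$(T,W)\Rightarrow(\xi,w(\xi,\eta)),$$
*where $w:\mathbb R^2\to\mathbb R$ is 1-Lipschitz in the Euclidean norm and non-decreasing in its second argument.*

*Along it there are polynomials $V_n(t,y)$ on $\mathbb R\times\mathbb R^{N_n}$ which, evaluated at a standard Gaussian vector $(\xi,Y)$, satisfy:*

*(i) $(\xi,V_n)\Rightarrow(\xi,w)$, and $\mathbb EV_n^2$ is bounded;*

*(ii) $\mathbb E(|\nabla V_n|-1)_+^2\to0$;*

*(iii) $|\mathbb E\nabla V_n|^2\le\sum_k\operatorname{Var}\mathbb E[W\mid Z_k]+o(1)$;*

*(iv) $\liminf\mathbb E[\chi(\xi,V_n)|\nabla_yV_n|]\ge\mathbb E[\chi(\xi,w)\,\partial_2w]$ for every continuous, compactly supported $\chi\ge0$.*

*Proof* **Step 1: orthogonal expansions.** Discard the coordinates with $\tau_k=0$. Replace each $Z_k$ by a centred, finitely valued function of $Z_k$ with the same variance, so that the $L^2$ errors sum to at most $1/n$. This preserves (L). It changes $T$, $W$ and the projection of $W$ onto additive functions by $o(1)$ in $L^2$. We may thus assume that the law $\nu_k$ of $Z_k$ has finite support.

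Choose an orthonormal basis $e_{k,0}=1,\ e_{k,1}(z)=z/\tau_k,\ e_{k,2},\dots$ of $L^2(\nu_k)$. Let $G_{k,j}$, $j\ge1$, be independent standard normal variables, independent of the claims. Expand a scalar- or vector-valued function $f(Z)$ in the product basis. Let $J_kf$ be the result of replacing $e_{l,j}(Z_l)$ by $G_{l,j}$ for all $l\le k$ and $j\ge1$, and put $J=J_n$.

Let $E_k$ denote averaging over coordinate $k$. For $\rho\in(0,1)$, define
$$D_k=\mathrm{Id}-E_k,\qquad Q=\prod_k(E_k+\rho D_k),\qquad \partial f=\big(E_k[fe_{k,j}]\big)_{k,\,j\ge1}.$$
Thus $Q$ averages over independent resampling of each coordinate with probability $1-\rho$, and it preserves coordinatewise Lipschitz bounds. Writing $\operatorname{Var}_k$ for the variance in coordinate $k$, the expansion gives, for scalar $f$,
$$|\partial f|^2=\sum_k\operatorname{Var}_kf,\qquad \nabla Jf=J\partial f,\qquad \partial Qf=\rho Q\partial f .$$
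If $f$ is 1-Lipschitz in each coordinate, then pointwise
$$|D_kf|\le|z_k|+\tau_k,\qquad |\partial f|^2\le\sum_k\tau_k^2=1. \tag{3.3}$$
A basis term involving $r$ coordinates has weight $r$ in $\mathbb E|\partial W|^2$, and $(1-\rho^{2r})^2\le r(1-\rho^2)$. Hence
$$\operatorname{Var}W\le1,\qquad \mathbb E(W-Q^2W)^2\le1-\rho^2. \tag{3.4}$$

We also need the pointwise estimate
$$|\partial Qg|^2\le(1-\rho)^{-1}\sup g^2. \tag{3.5}$$
To prove it at $z$, let $Z'$ have independent coordinates with laws $\nu_l'=\rho\delta_{z_l}+(1-\rho)\nu_l$, and put $g_l(u)=\mathbb E[g(Z')\mid Z_l'=u]$. As a function of coordinate $l$ alone, $Qg$ equals $\rho g_l$ plus a constant. Therefore
$$\operatorname{Var}_lQg\le\operatorname{Var}_{\nu_l}g_l\le(1-\rho)^{-1}\operatorname{Var}_{\nu_l'}g_l .$$
Bessel's inequality gives $\sum_l\operatorname{Var}_{\nu'_l}g_l\le\operatorname{Var}g(Z')$, which proves (3.5).

**Step 2: replacement.** Fix $\rho$ and $M$. Let $f$ take values in a Euclidean space of any dimension and satisfy $|D_kf|\le M(|z_k|+\tau_k)$ for all $k$. Let $\Psi$ have second and third derivatives bounded by $M$ in operator norm. We claim that, uniformly over such $f$ and $\Psi$,
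$$\mathbb E\Psi(Qf)-\mathbb E\Psi(JQf)\to0. \tag{3.6}$$

Put $q=3\wedge(1+\rho^{-2})>2$ and $\Lambda(r)=r^2\wedge r^q$. Write
$$J_{k-1}Qf=R+\Delta,\qquad J_kQf=R+\Delta',\qquad R=J_{k-1}E_kQf.$$
Given all variables whose index is not $k$, the vector $R$ is fixed, while $\Delta$ and $\Delta'$ are centred and have the same covariance. By Taylor's formula,
$$|\mathbb E\Psi(R+\Delta)-\mathbb E\Psi(R+\Delta')|\le M\,\mathbb E\Lambda(|\Delta|)+M\,\mathbb E\Lambda(|\Delta'|).$$

Condition on $Z_k,\dots,Z_n$. Then $\Delta=U_\rho J_{k-1}g$, where $U_\rho$ acts on the Gaussian variables and $g=\prod_{l\ge k}(E_l+\rho D_l)D_kf$. The function $g$ is bounded by $M(|Z_k|+\tau_k)$, and $J_{k-1}$ preserves the conditional $L^2$ norm. By hypercontractivity, the conditional $L^q$ norm of $\Delta$ obeys the same bound. Thus
$$\mathbb E\Lambda(|\Delta|)\le\mathbb E\Lambda\big(M(|Z_k|+\tau_k)\big).$$
Conditioning instead on $Z_{k+1},\dots,Z_n$ gives $\mathbb E\Lambda(|\Delta'|)\le\Lambda(2M\tau_k)$. Since $\Lambda(2r)\le8\Lambda(r)$, the sum of the errors over $k$ is at most a constant times $\sum_k(\mathbb E\Lambda(|Z_k|)+\tau_k^q)$. This tends to zero by (L), proving (3.6).

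**Step 3: the polynomials.** By (3.4), we may pass to a subsequence on which $(T,W)$ converges in law. Put $V=JQ^2W$ and $\xi=JT=\sum_k\tau_kG_{k,1}$. Applying (3.6) to $f=(T/\rho,QW)$ compares the law of $(T,Q^2W)$ with that of $(\xi,V)$.

Next take $f=\rho\,\partial QW$, so that $Qf=\partial Q^2W$ and $JQf=\nabla V$. The components of $D_kf$ with index $k$ vanish. For the others, apply (3.5) to $D_kW$ with $z_k$ fixed. This gives
$$|D_kf|\le(1-\rho)^{-1/2}(|z_k|+\tau_k).$$
Use the test function $\Psi(v)=\psi(|v|)$, where $\psi(r)=(r-1)_+^4/(1+(r-1)^2)$. Its second and third derivatives have bounds independent of the dimension. By (3.3), $\Psi(Qf)=0$, and so $\mathbb E\psi(|\nabla V|)\to0$. Since $(r-1)_+^2\le\delta^2+(1+\delta^{-2})\psi(r)$ for every $\delta>0$, property (ii) holds for each fixed $\rho$.

Now let $\rho=\rho_n\uparrow1$ slowly enough that these limits persist, using a countable convergence-determining family of smooth test functions on $\mathbb R^2$. Rotate the Gaussian coordinates so that $\xi$ comes first, and call the resulting polynomial $V_n$. Then (ii) holds, and (3.4) yields (i). Property (iii) follows from $\mathbb E\nabla V_n=\rho_n^2\,\mathbb E\partial W$ and $|\mathbb E\partial W|^2=\sum_k\operatorname{Var}\mathbb E[W\mid Z_k]$.

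**Step 4: reduction to the plane.** We use a form of the symmetrization of Ehrhard (1984). Let $\delta=1/n$, let $\zeta$ be a further independent standard normal variable, and put
$$F(t,z)=\mathbb E\,\Phi\Big(\frac{z-V_n(t,Y)}\delta\Big),\qquad \pi=\frac1\delta\,\varphi\Big(\frac{z-V_n(t,Y)}\delta\Big).$$
Then $F_z=\mathbb E\pi>0$ and $F_t=-\mathbb E[\pi\,\partial_tV_n]$. Bobkov's inequality, followed by the triangle inequality in $\mathbb R^2$, gives
$$\mathcal U(F)\le\mathbb E\Big[\pi\sqrt{\delta^2+|\nabla_yV_n|^2}\Big],\qquad \sqrt{\mathcal U(F)^2+F_t^2}\le\mathbb E\Big[\pi\sqrt{\delta^2+|\nabla V_n|^2}\Big].$$

Define $v_n$ on $\mathbb R^2$ by $F(t,v_n(t,u))=\Phi(u)$. Then $(\xi,v_n(\xi,\eta))$ has the law of $(\xi,V_n+\delta\zeta)$, and $\nabla v_n=(-F_t,\mathcal U(F))/F_z$. The weight $\pi/\mathbb E\pi$ is the density, relative to $\gamma$, of $Y$ given $\xi=t$ and $V_n+\delta\zeta=z$. Writing $\mathbb E_*$ for this conditional expectation at $z=v_n(t,u)$, we obtain
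$$|\nabla v_n|\le\delta+\mathbb E_*|\nabla V_n|,\qquad 0\le\partial_2v_n\le\delta+\mathbb E_*|\nabla_yV_n|. \tag{3.7}$$

By Jensen's inequality and (ii), $\mathbb E(|\nabla v_n|-1)_+^2\to0$. In particular, $v_n$ is bounded in the Sobolev space $H^1(\mathbb R^2,\gamma)$. By Rellich's theorem on discs, a subsequence converges almost everywhere to some $w$, with $\nabla v_n\to\nabla w$ weakly in $L^2(\gamma)$. Convexity gives $|\nabla w|\le1$ and $\partial_2w\ge0$ almost everywhere, so $w$ has a version with the required properties.

Finally, multiply the second inequality in (3.7) by $\chi(\xi,v_n)$, take expectations and pass to the limit. Since $\chi$ is bounded and uniformly continuous, this gives (iv). □

### 3.2 Pareto-optimal policies under a common VaR level

#### 3.2.1 Explicit solutions

Let $\alpha=\beta\in(5/8,1)$. In this subsection and in Section 4, split policies have the retentions
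$$d_j=\mathbb ES_j+c_\alpha\sigma/2\quad(j=1,2),\qquad d=\mu+c_\alpha\sigma .$$
A sequence of sets $K=K_n$ is *balanced* if $\operatorname{Var}(S_1)/\sigma^2\to1/2$. Balanced sequences exist under (L), because $\max_k\tau_k\to0$.

**Theorem 3.1 (Solution of Problem (2.2))** *Let $\alpha=\beta\in(5/8,1)$, and let the claims be independent.*

*(a) Under (L),*
$$C_n=\mu+c_\alpha\sigma+o(\sigma).$$
*Moreover, $C(I^K)=\mu+c_\alpha\sigma+o(\sigma)$ for every balanced sequence $K$.*

*(b) If the claims are normal, then $C_n\ge\mu+c_\alpha\sigma$ for every $n$. If some $K$ carries exactly half of the variance, equality holds and $I^K$ is optimal.*

*Proof* (a) For balanced $K$, the central limit theorem gives
$$\big(S_1-\mathbb ES_1,\ S_2-\mathbb ES_2\big)/\sigma\Rightarrow\big(\xi-\eta,\ \xi+\eta\big)/2 .$$
Hence
$$\mathbb P(S>d,\ S_j>d_j)\to\bar\Phi(c_\alpha)-m(c_\alpha)=1-\alpha. \tag{3.8}$$
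If both thresholds are raised by $\delta\sigma$ with $\delta>0$, the limit is strictly smaller. Lemma 2.1 therefore gives $\mathrm{VaR}_\alpha(I^K)=o(\sigma)$ and $\mathrm{VaR}_\alpha(S-I^K)\le d+o(\sigma)$.

Conversely, suppose that $C(I_n)\le\mu+c\sigma$ along a subsequence, for some $I_n\in\mathcal I_n$ and $c\in[0,c_\alpha)$. Apply Lemma 2.2 with $a+b=\mu+c\sigma$. Since $|W|\le|T|$, Proposition 3.2 provides a limit $w$. The events in (2.3) correspond to closed sets, so the portmanteau theorem and (2.1) give
$$m_1,\ m_2\ \ge\ \bar\Phi(c)-(1-\alpha)\ >\ m(c).$$
This contradicts Proposition 3.1.

(b) Write $Z_k=\tau_kG_k$ with $G$ standard Gaussian. By the Cauchy–Schwarz inequality, $W$ is 1-Lipschitz in $G$ for the Euclidean norm. After a rotation, $T$ is the first coordinate of $G$, so Proposition 3.1 yields the same contradiction without a limit. If $K$ carries half of the variance, (3.8) is an identity, and $C(I^K)\le d$. □

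The next theorem shows that the split is forced. It identifies the events on which the parties exceed their VaR, and the indemnity when both do.

**Theorem 3.2 (Necessity of the split)** *Let $\alpha=\beta\in(5/8,1)$, and let the claims be independent with one fixed law of finite positive variance. Suppose that $I_n\in\mathcal I_n$ and $C(I_n)=\mu+c_\alpha\sigma+o(\sigma)$. Put $a=\mathrm{VaR}_\alpha(S-I_n)$ and $b=\mathrm{VaR}_\alpha(I_n)$. Then there is a balanced sequence $K$ such that*
$$\mathbb P\big(\{S-I_n>a\}\,\triangle\,\{S>d,\,S_1>d_1\}\big)\to0,\qquad \mathbb P\big(\{I_n>b\}\,\triangle\,\{S>d,\,S_2>d_2\}\big)\to0,$$
*and $\sigma^{-1}(I_n-b-I^K)1_{\{S_1>d_1,\,S_2>d_2\}}\to0$ in probability.*

*Furthermore, there is $\delta>0$, depending on $\alpha$ and the claim law, such that for all large $n$ every permutation-invariant $I\in\mathcal I_n$ has $C(I)\ge C_n+\delta\sigma$.*

*Proof* Write $c=c_\alpha$, $p=p(c)$ and $c_n=(a+b-\mu)/\sigma\to c$. Take $W$ from Lemma 2.2. Any limit $w$ in Proposition 3.2 has $m_1,m_2\ge m(c)$ and $|w|\le(\xi-c)_+$. The equality case of Proposition 3.1 and monotonicity give
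$$w=[\eta]_{(\xi-c)_+},\qquad\text{so that}\qquad \mathbb E[w\eta]=\mathbb E\,\partial_2w=p,\quad \mathbb E[w\xi]=0 .$$

**Step 1: $W$ has a large additive part.** We show that
$$\liminf_n\sum_k\operatorname{Var}\mathbb E[W\mid Z_k]\ge p^2, \tag{3.9}$$
passing to subsequences as needed.

Let $\chi\ge0$ be continuous with compact support in $\{(t,z):|z|<t-c\}$. Then $\partial_2w=1$ wherever $\chi(\xi,w)>0$. Also,
$$(\partial_tV_n)^2\le(|\nabla V_n|^2-1)_++2(1-|\nabla_yV_n|).$$
Properties (i), (ii) and (iv) therefore imply $\mathbb E[\chi(\xi,V_n)(\partial_tV_n)^2]\to0$. If $g\in C^1$ and $g'$ is supported in $[-r,r]$, integration in $t$ yields
$$\mathbb E\big|g(V_n(t,Y))-g(V_n(t',Y))\big|\to0\qquad\text{for all }t,t'>c+r. \tag{3.10}$$

Fix $M>0$. Let $h\in C^1$ be odd, with $0\le h'\le1$, equal to the identity on $[-M,M]$ and constant on $[M+1,\infty)$. Let $\xi'$ be an independent standard normal variable conditioned to lie in $[c+M+2,c+M+3]$, and set
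$$H_n(y)=\mathbb E\,h(V_n(\xi',y)).$$
By (3.10), $H_n(Y)-h(V_n(\xi',Y))\to0$ in $L^1$. Hence $H_n\Rightarrow h(\eta)$ by (i). By (ii), $\limsup\mathbb E|\nabla H_n|^2\le1$.

Let $(\xi,V,H)$ be a limit in law of $(\xi,V_n,H_n)$. Then $H$ is independent of $\xi$. For $r<M$, the functions $g$ in (3.10) satisfy $g\circ h=g$, so $g(V)=g(H)$ almost surely on $\{\xi>c+r\}$. Take $r$ rational and $g$ strictly increasing on $[-r,r]$. Since $|V|\le(\xi-c)_+$, we obtain
$$V=[H]_{(\xi-c)_+}\quad\text{on }\{\xi\le c+M\}.$$
Consequently, $\lim\mathbb E[V_nH_n]=\mathbb E[VH]=p+o_M(1)$, where $o_M(1)\to0$ as $M\to\infty$.

The Hermite expansion gives
$$\big\|H_n-\mathbb EH_n-\langle\mathbb E\nabla H_n,Y\rangle\big\|_2^2\le\mathbb E|\nabla H_n|^2-\operatorname{Var}H_n .$$
The upper limit of the right side is at most $1-\operatorname{Var}h(\eta)=o_M(1)$, and $\mathbb EH_n\to0$. Gaussian integration by parts now shows that
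$$\liminf\ \langle\mathbb E\nabla_yV_n,\ \mathbb E\nabla H_n\rangle\ge p-o_M(1).$$
As $\limsup|\mathbb E\nabla H_n|\le1$, property (iii) gives (3.9).

**Step 2: the additive part is a signed sum.** The variables $\hat Z_k=\sqrt nZ_k$ have a fixed law $\nu$ with mean $0$ and variance $1$. Integrating out the other claims, define the centred 1-Lipschitz functions
$$f_k(u)=\sqrt n\,\big(\mathbb E[W\mid\hat Z_k=u]-\mathbb EW\big).$$
Choose an index $\kappa$ uniformly at random, and replace $U=\hat Z_\kappa$ by an independent copy $U'$. Primes refer to the modified portfolio, and $\mathcal G$ is the $\sigma$-field generated by $(\kappa,U,U')$.

For any event $A$ determined by the claims, Bessel's inequality gives $\sum_k\operatorname{Var}\mathbb P(A\mid Z_k)\le1$. Thus $\mathbb P(A\mid\mathcal G)$ and $\mathbb P(A'\mid\mathcal G)$ are within $n^{-1/2}$ of $\mathbb P(A)$ in $L^2$. If $A$ is decreasing in the claims, then $A$ and $A'$ are nested given $\mathcal G$, and hence $\mathbb P(A\triangle A')\le2n^{-1/2}$. This applies to
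$$A_0=\{T\le c_n\},\qquad A_1=\{S-I_n\le a\},\qquad A_2=\{I_n\le b\}.$$

When $U'\ne U$, the quotient $\sqrt n(W'-W)/(U'-U)$ lies in $[-1,1]$. By Lemma 2.2, it equals $0$, $1$ or $-1$ when both portfolios lie in $A_0$, in $A_1\setminus A_0$ or in $A_2\setminus A_0$, respectively. We have $\mathbb P(A_0)\to\Phi(c)$ and $\liminf\mathbb P(A_j\setminus A_0)\ge m(c)$ for $j=1,2$. Since $\bar\Phi(c)-2m(c)=p$, conditioning on $\mathcal G$ gives
$$|f_\kappa(U')-f_\kappa(U)|\le(p+o_{\mathbb P}(1))\,|U'-U| .$$
The left side is also dominated by $|U'-U|$. By (3.9), its mean square has lower limit at least $2p^2=p^2\,\mathbb E(U'-U)^2$. Therefore $n^{-1}\sum_k\Theta(f_k)\to0$, where
$$\Theta(f)=\mathbb E\big|(f(U')-f(U))^2-p^2(U'-U)^2\big| .$$

The centred 1-Lipschitz functions form a compact subset of $L^2(\nu)$, on which $\Theta$ is continuous. An isometry between subsets of the line is affine, so $\Theta$ vanishes only at $f(u)=\pm pu$. Let $\omega_k\in\{-1,1\}$ be the sign of the nearer of these two functions to $f_k$, with $\omega_k=1$ in a tie. Then
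$$n^{-1}\sum_k\mathbb E\big(f_k(U)-p\,\omega_kU\big)^2\to0. \tag{3.11}$$

**Step 3: identification.** Put $K=\{k:\omega_k=-1\}$ and $\tilde T=\sum_k\omega_kZ_k$. By (3.11),
$$\mathbb E[W\tilde T]\to p,\qquad \mathbb E[WT]=\frac pn\sum_k\omega_k+o(1).$$
The variables $T^2$ and $\tilde T^2$ are uniformly integrable, by the central limit theorem and their unit means, and hence so is $W^2$. Thus $\mathbb E[WT]\to\mathbb E[w\xi]=0$, and $K$ is balanced.

Any limit of $(T,\tilde T,W)$ can therefore be written as $(\xi,\eta,V)$, with $|V|\le(\xi-c)_+$, $\mathbb EV^2=\mathbb Ew^2$ and $\mathbb E[V\eta]=p=\mathbb E[w\eta]$. Since $w$ is the projection of $\eta$ onto an interval containing $V$,
$$\mathbb E(V-w)^2\le\mathbb E(V-\eta)^2-\mathbb E(w-\eta)^2=0 .$$
Hence $W-[\tilde T]_{(T-c)_+}\to0$ in probability.

Note that $(S_2-d_2)/\sigma=(T-c+\tilde T)/2$. Up to an event of vanishing probability,
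$$\{S>d,\ S_2>d_2\}\subset\{T>c_n,\ W>c_n-T\}\subset\{I_n>b\}.$$
The probability of the first event tends to $1-\alpha$, while that of the last is at most $1-\alpha$. Their symmetric difference is therefore negligible. The insurer's event is treated in the same way.

On $\{S_1>d_1,S_2>d_2\}=\{|\tilde T|<T-c\}$, the truncation in $W$ is inactive outside an event of vanishing probability. There,
$$(I_n-b)/\sigma=(T-c_n+W)/2=I^K/\sigma+o_{\mathbb P}(1).$$

Finally, the whole argument applies along subsequences. For a permutation-invariant policy all the $f_k$ coincide, so all the $\omega_k$ coincide and $K$ cannot be balanced. This proves the last assertion. □

#### 3.2.2 Discussions

Aggregate policies save nothing because they make the two losses comonotonic. A split policy charges the overshoot $(S-d)_+$ to the party whose half of the portfolio caused it. Both parties then exceed their limits together only when both halves perform badly. This has limiting probability $p(c_\alpha)$, and (2.1) is the inclusion–exclusion identity for the two exceedance events.

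Unrestricted allocations make these events disjoint. Monotonicity rules this out, because a change in the claims can shift only a limited amount of loss from one party to the other. Proposition 3.1 determines how large the overlap must be.

#### 3.2.3 Pareto frontier

With a negotiated premium, the frontier in the coordinates $((x-\mu)/\sigma,\ y/\sigma)$ converges to the line with slope $-1$ and intercept $c_\alpha$. Table 3.1 compares this intercept with the two known ones.

| $\alpha$ | Aggregate policies, $\Phi^{-1}(\alpha)$ | Moral-hazard-free policies, $c_\alpha$ | Unrestricted allocations, $\Phi^{-1}(2\alpha-1)$ |
|---|---|---|---|
| 0.95 | 1.64 | 1.43 | 1.28 |
| 0.99 | 2.33 | 2.15 | 2.05 |
| 0.995 | 2.58 | 2.41 | 2.33 |

**Table 3.1** Limiting least total risk, in standard deviations above the mean.

At $\alpha=0.995$, about two thirds of the unrestricted saving survives the exclusion of moral hazard. For a regulator, the theorem gives a sharp guarantee. In the limit, the resources of two firms that each meet the 99.5% standard cover $S$ with probability at least $\Phi(c_\alpha)\approx99.2\%$.

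### 3.3 Pareto-optimal policies under different VaR levels

For unequal levels we do not obtain the exact limit. We can, however, identify the leading cost of excluding moral hazard at high confidence.

**Theorem 3.3 (High confidence levels)** *Assume (L). Fix $r\in(0,1)$, and let $1-\alpha=r\varepsilon$, $1-\beta=(1-r)\varepsilon$ and $z=\Phi^{-1}(1-\varepsilon)$. As $\varepsilon\downarrow0$, both $\liminf_n(C_n-\mu)/\sigma$ and $\limsup_n(C_n-\mu)/\sigma$ equal*
$$z+\frac{2\varphi(\Phi^{-1}(r))+o(1)}{z^2}.$$

*Proof* Let $k_0=2\varphi(\Phi^{-1}(r))$, and let $c=z+k/z^2$ for a fixed $k$. Then
$$\bar\Phi(c)=\varepsilon\big(1-(k+o(1))/z\big). \tag{3.12}$$

First let $k>k_0$. Use a balanced split with $d_1=\mathbb ES_1+\sigma(c-u)/2$ and $d_2=\mathbb ES_2+\sigma(c+u)/2$. The two exceedance probabilities converge to $e(u)$ and $e(-u)$, where, uniformly in $u$,
$$e(u)=\int_0^\infty\varphi(c+t)\Phi(t+u)\,dt=\bar\Phi(c)\big(\Phi(u)+\varphi(u)/c+O(c^{-2})\big).$$
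Choose $u$ so that $e(u)/e(-u)=r/(1-r)$. Then $\Phi(u)\to r$, and (3.12) gives $e(u)+e(-u)<\varepsilon$ for small $\varepsilon$. Hence $C_n\le\mu+c\sigma$ for large $n$.

Now let $k<k_0$, and suppose that $C_n\le\mu+c\sigma$ for infinitely many $n$. Take a limit $w$ as in the proof of Theorem 3.1. For the sets in the proof of Proposition 3.1, write $\gamma(A_t)=\bar\Phi(u_1(t))$ and $\gamma(B_t)=\bar\Phi(u_2(t))$. By (2.3),
$$\int_0^\infty\varphi(c+t)\Phi(u_1(t))\,dt\le r\varepsilon,\qquad\int_0^\infty\varphi(c+t)\Phi(u_2(t))\,dt\le(1-r)\varepsilon. \tag{3.13}$$
For small $\varepsilon$ both bounds are below $\bar\Phi(c)$, so neither $u_j$ is identically $+\infty$. By (3.1), neither takes the value $-\infty$, and $u_1(t)+u_2(s)\ge2\sqrt{ts}$ for all $t,s>0$.

Thus $u=\inf u_1$ is finite and $u_2\ge-u$. By (3.13), $\Phi(u)\le r+o(1)$ and $\Phi(-u)\le1-r+o(1)$, so $\Phi(u)\to r$. The interval $[-u_2(t),u_1(t)]$ contains $u$ and has length at least $2t$. Therefore
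$$\Phi(u_1(t))+\Phi(u_2(t))\ge1+2t\,\varphi(|u|+2t).$$
Adding the inequalities in (3.13) gives $\varepsilon\ge\bar\Phi(c)(1+(k_0+o(1))/c)$. For small $\varepsilon$, this contradicts (3.12). □

The unrestricted value is $z$, and the best aggregate policy exceeds it by a term of order $1/z$. The share of the unrestricted saving available without moral hazard therefore tends to one as $\varepsilon\downarrow0$.

## 4 Pareto-optimal reinsurance policies under individual risk constraints

We return to $\alpha=\beta$ and impose the expected value premium $P=(1+\theta)\mathbb EI$, with $\theta>0$ fixed. The counterpart of Problem (4.1) of Lo and Tang (2019) is, for $\lambda\in[0,1]$,
$$\inf_{I\in\mathcal I_n}\ \lambda x(I)+(1-\lambda)y(I)\qquad\text{s.t.}\quad x(I)\le\mu+l_i\sigma,\quad y(I)\le l_r\sigma. \tag{4.1}$$
To move along the frontier, we place an ordinary layer beneath a balanced split policy. For $u\le c_\alpha$, put
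$$I_u=\big((S\wedge d)-\mu-u\sigma\big)_++I^K,$$
$$\Gamma(u)=\int_u^{c_\alpha}\big[1-(1+\theta)\bar\Phi(t)\big]dt-\frac{1+\theta}2\int_{c_\alpha}^\infty\bar\Phi(t)\,dt .$$
The function $\Gamma$ is continuous and tends to $-\infty$ as $u\to-\infty$. Its range is therefore an interval $(-\infty,l^*]$.

**Theorem 4.1 (Solution of Problem (4.1))** *Let $\alpha=\beta\in(5/8,1)$, and let the claims be independent, non-negative and satisfy (L).*

*(a) If $l_i+l_r<c_\alpha$, then Problem (4.1) is infeasible for all large $n$.*

*(b) If $l_i+l_r>c_\alpha$ and $l_r\le l^*$, then $I_u$ is feasible for large $n$ whenever $c_\alpha-l_i<\Gamma(u)<l_r$. The value of Problem (4.1) is*
$$\lambda\mu+\sigma\min\big\{\lambda l_i+(1-\lambda)(c_\alpha-l_i),\ \ \lambda(c_\alpha-l_r)+(1-\lambda)l_r\big\}+o(\sigma).$$

*Proof* Part (a) follows from Theorem 3.1, since $x(I)+y(I)\ge C_n$.

For (b), note that $T\ge-\mu/\sigma$ and $T\Rightarrow\xi$, so $\mu/\sigma\to\infty$. Hence $I_u(0)=0$ for large $n$. By Lemma 2.1,
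$$S-I_u=\big(S\wedge(\mu+u\sigma)\big)+\big((S_1-d_1)_+\wedge(S-d)_+\big),$$
so $I_u\in\mathcal I_n$. As in the proof of Theorem 3.1,
$$\mathrm{VaR}_\alpha(S-I_u)\le\mu+u\sigma+o(\sigma),\qquad\mathrm{VaR}_\alpha(I_u)\le(c_\alpha-u)\sigma+o(\sigma).$$
The lower bound on their sum makes both of these equalities.

In the limit, the two parts of $(S-d)_+$ in Lemma 2.1 have the same law. By uniform integrability,
$$\mathbb EI_u/\sigma\to\int_u^{c_\alpha}\bar\Phi(t)\,dt+\frac12\int_{c_\alpha}^\infty\bar\Phi(t)\,dt .$$
The standardized risks of $I_u$ thus converge to $(c_\alpha-\Gamma(u),\Gamma(u))$. This proves feasibility, and shows that every point of the open segment joining $(l_i,c_\alpha-l_i)$ to $(c_\alpha-l_r,l_r)$ is a limit of feasible points.

Conversely, by Theorem 3.1, every feasible point lies within $o(1)$ of the triangle spanned by this segment and $(l_i,l_r)$. On that triangle, the objective is minimized at an endpoint of the segment. □

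For example, $\alpha=0.995$ and $\theta=0.1$ give $l^*\approx2.23$. Without reinsurance, the standardized risks tend to approximately $(2.58,0)$, and no aggregate policy improves on this for both parties. By Theorem 4.1, the policies $I_u$ let them share a saving of about $0.17\sigma$ in any positive proportions.

## 5 Concluding remarks

For large independent portfolios satisfying Lindeberg's condition and a common VaR level above $5/8$, we have located the Pareto frontier over all moral-hazard-free functions of the claims. It lies strictly between the frontiers for aggregate policies and for unrestricted allocations, and to leading order it depends on the portfolio only through $\mu$ and $\sigma$. Aggregating the claims is therefore a substantive restriction under VaR, separate from the exclusion of moral hazard.

Two questions remain open. For fixed $\alpha\ne\beta$, we do not know whether a split policy, possibly with unequal parts, is asymptotically optimal. Our lower bound also relies on independence and Lindeberg's condition, so it does not cover portfolios driven by common shocks or by a few dominant claims.
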